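# HOW MANY CANDIDATE DECISIONS DOES TAIL-RISK CROSS-ENTROPY NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Tail-Risk Cross-Entropy* (*TRCE*) fits a generative model to the *Conditional Value-at-Risk* (*CVaR*) costs of finitely many candidate decisions, but the fitted model is then optimized over all decisions. We ask how many candidates are needed for the fit to transfer, when costs are linear in a bounded $d$-dimensional outcome. For expected costs, $d$ candidates suffice. For CVaR, combining candidates barely helps: up to a factor $O(\log d)$, the worst-case error at a new decision equals the worst-case error with which a *single* rescaled candidate tracks it. At tail probability $\alpha$, accuracy $\epsilon$ takes $2^{\Theta(d)}$ candidates for binary decisions and $d^{\Theta(\log(1/\alpha)/\epsilon^2)}$ for portfolios. The obstruction is the learned Value-at-Risk threshold. With thresholds frozen on a grid, the same cross-entropy needs only $d^{O(\log(1/\alpha)/\epsilon)}$ terms on every decision space, and its excess risk bounds regret over the whole space. No collection of expectations can improve the order of this exponent.

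## 1 INTRODUCTION

Generative decision-focused learning (*DFL*) trains a conditional distribution for the sake of the decisions it induces. Decision spaces are usually too large to enumerate, so the loss is evaluated on a cache of candidate decisions (Mulamba et al., 2021; Wang et al., 2026). At deployment, the model chooses from the full space. For expected linear costs this is harmless, because a model that prices a spanning set correctly prices every decision correctly.

TRCE (Anonymous, 2027) uses such a cache for CVaR. It learns a Value-at-Risk (*VaR*) threshold for each candidate, and its population minimizers reproduce the candidates' CVaR costs up to a common factor. Its regret analysis is carried out on the candidate set, and the bound is derived from an oracle Kullback–Leibler penalty. This leaves open what the TRCE term certifies about other decisions, and how large the cache must be to certify all of them.

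Several lines of work are close to this question. Tail-GAN (Cont et al., 2022) also matches tail risks on a finite set of benchmark strategies. The CVaR of a linear cost is the support function of a zonoid trimmed region (Koshevoy & Mosler, 1997), and Gardner et al. (2006) study recovery of convex bodies from support values in fixed dimension. Quantitative Cramér–Wold theorems (Khalfin & Klebanov, 1994; Bobkov & Götze, 2024) and a recent identification result for expected shortfall (arXiv:2612.45625) use entire projected laws, whereas TRCE uses one number per direction. Matching $k$ moments gives Wasserstein error $O(1/k)$ (Kong & Valiant, 2017), hence CVaR error $O(1/(\alpha k))$. To our knowledge, none of these determines the number of candidates required.

We find that matching CVaR loses information for a specific reason. The VaR threshold moves with the distribution, so probability mass can lie below the threshold of every candidate while forming the entire tail of another decision. Thresholds fixed in advance instead give linear constraints on the distribution, and those constraints can be combined across candidates.

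We prove three results. *(i)* For every symmetric convex outcome set, we characterize the worst-case transfer error of any candidate set up to a logarithmic factor, which is nearly unavoidable. *(ii)* We give a frozen-threshold loss with polynomially many terms at fixed $\alpha$ and $\epsilon$, and a regret bound over the full decision space that uses no oracle. *(iii)* For binary, portfolio, and Euclidean decisions, we determine the logarithm of the required number of terms, for both losses, up to absolute constants.

## 2 Candidate Sets in Robust Generative DFL

**Decisions under Linear Uncertainty.** Let $\mathcal Y,\mathcal Z\subset\mathbb R^d$ be compact sets of outcomes and decisions, scaled so that $|\langle y,z\rangle|\le1$. The cost is $f(y,z)=f_0(z)+\langle y,z\rangle>0$, where $f_0$ is known. For example, $f_0$ may be the quadratic penalty in the portfolio task of Anonymous (2027). Throughout,
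$$0<\alpha\le 1/10,\qquad L:=\log(1/\alpha),$$
and $c,C$ denote positive absolute constants that may change between uses. For a law $P$ on $\mathcal Y$, the Rockafellar–Uryasev (RU) formula (Rockafellar & Uryasev, 2002) defines
$$h_P(z):=\mathrm{CVaR}^P_\alpha\langle Y,z\rangle=\min_{\eta\in\mathbb R}\big\{\eta+\alpha^{-1}\mathbb E_P(\langle Y,z\rangle-\eta)_+\big\}.\tag{1}$$
Write $\mathcal C_P=f_0+h_P$. A model $Q$ selects a minimizer $\hat z$ of $\mathcal C_Q$ on $\mathcal Z$. Its regret under $P$ is $\mathcal C_P(\hat z)-\inf_{\mathcal Z}\mathcal C_P$.

**What TRCE Determines.** Let $P_x$ and $Q_x$ be the true and modeled laws at input $x$. For a finite nonempty candidate set $\mathcal S\subset\mathcal Z$ and exact VaR thresholds, the population TRCE objective is
$$-\mathbb E_X\Big[\frac1{|\mathcal S|}\sum_{v\in\mathcal S}\mathcal C_{P_X}(v)\log\frac{\mathcal C_{Q_X}(v)}{\sum_{v'\in\mathcal S}\mathcal C_{Q_X}(v')}\Big].$$
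It is minimized exactly when $\mathcal C_{Q_x}=\lambda(x)\mathcal C_{P_x}$ on $\mathcal S$ for almost every $x$ (Anonymous, 2027, Theorem 3.1). Adding an *anchor*, meaning a dummy candidate of constant cost, forces $\lambda=1$. Our upper bounds use this anchor. Our counterexamples already have $\lambda=1$, so they apply with or without it.

**The Transfer Error.** Since the minimization separates over inputs, we usually drop $x$. Define
$$\Gamma(\mathcal S;z):=\sup\big\{|h_P(z)-h_Q(z)|:\ h_P=h_Q\text{ on }\mathcal S\big\},\qquad \Gamma(\mathcal S):=\sup_{z\in\mathcal Z}\Gamma(\mathcal S;z),$$
where $P,Q$ range over laws on $\mathcal Y$. Let $N_{\rm TRCE}(\epsilon)$ be the least size of a candidate set with $\Gamma(\mathcal S)\le\epsilon$.

**Proposition 2.1** (Transfer Error and Regret). *Every minimizer of anchored TRCE has regret at most $2\Gamma(\mathcal S)$. Conversely, if $0<\gamma<\Gamma(\mathcal S)$, there are $f_0$, $P$, and a TRCE minimizer whose unique decision lies in $\mathcal S$ and has regret at least $\gamma$.*

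## 3 The Limits of Transfer under TRCE

**Tracking by One Candidate.** If $z$ has nearly the same realized cost as a multiple of one candidate, that candidate prices $z$. The *tracking error* measures how well this can be done:
$$T(\mathcal S;z):=\sup_\mu\ \inf_{v\in\mathcal S,\ t\ge0}\ \mathrm{CVaR}^\mu_\alpha\,|\langle Y,z-tv\rangle|,$$
where $\mu$ ranges over laws on $\mathcal Y$. If $\mathcal Y$ is the unit ball of a norm $\|\cdot\|$, let
$$\kappa:=\sup_{n}\ \sup_{y_1,\dots,y_n\in\mathcal Y}\mathbb E\Big\|\sum_{j=1}^n\frac{\sigma_jy_j}{j}\Big\|,$$
where the $\sigma_j$ are independent uniform signs.

**Theorem 3.1** (Transfer Requires Tracking). *Let $\mathcal Y$ be an origin-symmetric convex body. For every $\mathcal S$ and $z$,*
$$\frac{T(\mathcal S;z)}{440\,\kappa}\ \le\ \Gamma(\mathcal S;z)\ \le\ 2\,T(\mathcal S;z).$$
*Moreover, $1\le\kappa\le2+\log d$, and $\kappa\le\pi/\sqrt6$ when $\mathcal Y$ is an ellipsoid.*

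The lower bound concerns two laws with exactly equal CVaR costs on $\mathcal S$, so it limits every method based on those costs. Using all candidates together improves on the best single candidate by at most $O(\log d)$. For fixed $\alpha$, Proposition A.3 gives an example in which the improvement has order at least $\log d/\log\log d$.

**Candidate Augmentation.** TRCE enlarges $\mathcal S$ with decisions proposed by the current model. The next result fixes the data distribution before $\mathcal S$ is chosen, so it covers every augmentation rule.

**Theorem 3.2** (Regret of Exact Minimizers). *Let $\mathcal Z$ be the probability simplex, $\mathcal Y=[-1,1]^d$, and $f_0\equiv2$. Suppose $0<\epsilon\le1/13$ and $d\ge(L/\epsilon)^{12}$. There is a law of $(X,Y)$ such that, for every $\mathcal S$, some global minimizer of population TRCE has regret at least $\epsilon$ on a set of inputs of probability at least*
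$$1-|\mathcal S|\,d^{-cL/\epsilon^2}.$$
*On all these inputs, the model's unique decision is the same risk-free asset.*

On those inputs the model overestimates the risk of the good portfolios. It therefore never proposes one, and the error is never tested.

## 4 Frozen-Threshold Cross-Entropy

**The Objective.** A *probe* is a fixed pair $a=(v,\eta)\in\mathcal Z\times[-1,1]$. Its signal is the RU integrand, shifted to be positive:
$$r_a(y):=2+\eta+\alpha^{-1}(\langle y,v\rangle-\eta)_+\ \in[1,3/\alpha].$$
For a finite probe set $\mathcal A$, define
$$\pi_Q(a\mid x):=\frac{\mathbb E_{Q_x}r_a}{\sum_{a'\in\mathcal A}\mathbb E_{Q_x}r_{a'}},\qquad 
\mathcal L_{\mathcal A}(Q):=-\mathbb E_{X,Y}\Big[\frac1{|\mathcal A|}\sum_{a\in\mathcal A}r_a(Y)\log\pi_Q(a\mid X)\Big].$$
Like TRCE, this loss uses one outcome per input. It has no quantile-regression stage, and any probe with $\eta=1$ serves as an anchor.

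**Theorem 4.1** (Transfer to Every Decision). *For every $\epsilon\in(0,1)$, there is a probe set $\mathcal A$, depending only on $\mathcal Z,\alpha,\epsilon$, with $|\mathcal A|\le M:=(2d)^{CL/\epsilon}$ and the following property. For every data distribution and every model,*
$$\mathbb E_X\sup_{z\in\mathcal Z}|h_{P_X}(z)-h_{Q_X}(z)|\ \le\ \epsilon+M\sqrt{\mathcal L_{\mathcal A}(Q)-\mathcal L_{\mathcal A}(P)}.$$
*For every $f_0$, the expected regret over $\mathcal Z$ is at most twice the right-hand side.*

The decision space may be combinatorial, and no probe needs to contain a good decision. The exponent depends on $\alpha$ through $\log(1/\alpha)$, whereas the route through Wasserstein distance gives $1/\alpha$.

## 5 Sharp Rates for Three Decision Problems

Let $N_{\rm frozen}(\epsilon)$ be the least number of probes such that equality of their expected signals under $P$ and $Q$ implies $\sup_{\mathcal Z}|h_P-h_Q|\le\epsilon$. Each decision–threshold pair counts separately. Define $N_{\rm lin}(\epsilon)\le N_{\rm frozen}(\epsilon)$ in the same way, allowing arbitrary bounded measurable functions of $y$ as signals.

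**Theorem 5.1** (Candidate Complexity). *There is an absolute $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $d\ge(L/\epsilon)^{12}$, every entry of Table 1 is both an upper and a lower bound, up to absolute constant factors.*

Table 1: Logarithm of the number of terms needed, with $L=\log(1/\alpha)$.

| Problem | $\mathcal Z$ | $\mathcal Y$ | $\log N_{\rm TRCE}$ | $\log N_{\rm frozen}$ and $\log N_{\rm lin}$ |
|---|---|---|---|---|
| Binary | $\{\pm1\}^d$ | unit $\ell_1$ ball | $d$ | $(L/\epsilon)\log d$ |
| Portfolio | simplex | $[-1,1]^d$ | $(L/\epsilon^2)\log d$ | $(L/\epsilon)\log d$ |
| Euclidean | unit $\ell_2$ ball | unit $\ell_2$ ball | $L/\epsilon^2+\log d$ | $L/\epsilon+\log d$ |

**Effect of Freezing the Threshold.** For binary decisions, freezing reduces the count from exponential to polynomial in $d$. In the other two problems, it replaces $1/\epsilon^2$ by $1/\epsilon$ in the exponent. In all three, frozen probes attain the best order of exponent available to any choice of expectations.

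## 6 Conclusion

In the worst case, matching CVaR on a candidate set certifies little beyond the decisions that individual candidates track. Fixing the RU thresholds lets candidates be combined, at an optimal order of exponent. These results describe what the decision-focused loss guarantees for unrestricted models and bounded linear uncertainty. A restrictive architecture or an added generative loss can supply further information. We do not treat nonlinear costs, and we claim neither optimal sample complexity nor practical constants.

## APPENDIX

Section A.1 collects standard facts and proves Proposition 2.1. Section A.2 proves the results of Section 3, and Section A.3 proves the TRCE column of Table 1. Sections A.4 and A.5 prove the upper and lower bounds for frozen thresholds.

## A PROOFS

### A.1 Preliminaries

CVaR is monotone, subadditive, positively homogeneous, and translation equivariant. By Eq. (1), it is concave in the law. Its dual form is
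$$\mathrm{CVaR}_\alpha U=\max\{\mathbb E\,\xi U:\ 0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}.$$
Jensen's inequality then gives $\mathrm{CVaR}_\alpha U\le\lambda^{-1}\log(\mathbb Ee^{\lambda U}/\alpha)$ for $\lambda>0$. Hence, if $\mathbb Ee^{\lambda U}\le e^{\lambda^2s^2/2}$ for all real $\lambda$,
$$\mathrm{CVaR}_\alpha U\le s\sqrt{2L},\qquad \mathrm{CVaR}_\alpha|U|\le2s\sqrt L.\tag{A.1}$$

We use three classical facts about a polynomial $p$ of degree at most $k\ge1$ (DeVore & Lorentz, 1993). Sup norms are on $[-1,1]$, and $\Phi(\zeta)=\zeta+\sqrt{\zeta^2-1}$ is the branch with $|\Phi|\ge1$.

- *Markov:* $\|p'\|_\infty\le k^2\|p\|_\infty$.
- *Bernstein–Walsh:* $|p(\zeta)|\le\|p\|_\infty|\Phi(\zeta)|^k$ for $\zeta\in\mathbb C$.
- *Bernstein:* $\big\|p-|\cdot|\big\|_\infty\ge c/k$.

For vectors, $|\cdot|$ is the Euclidean norm. Set $\beta:=\alpha/(1-\alpha)\le10\alpha/9\le1/9$.

*Proof of Proposition 2.1.* For every $z$,
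$$\mathcal C_P(\hat z)\le\mathcal C_Q(\hat z)+\Gamma(\mathcal S)\le\mathcal C_Q(z)+\Gamma(\mathcal S)\le\mathcal C_P(z)+2\Gamma(\mathcal S).$$
For the converse, choose $P,Q,z$ with $h_P=h_Q$ on $\mathcal S$ and $h_Q(z)-h_P(z)>\gamma$. Fix $v\in\mathcal S$. Set $f_0(v)=10-h_P(v)$, $f_0(z)=10-\gamma-h_P(z)$, and $f_0=20$ elsewhere. Then $v$ uniquely minimizes $\mathcal C_Q$, while $\mathcal C_P(v)-\mathcal C_P(z)=\gamma$. □

### A.2 Transfer and Tracking

**Lemma A.1** (Hidden Atom). *Let $P=(1-\alpha)\nu+\alpha\delta_{y_P}$ and $Q=(1-\alpha)\nu+\alpha\delta_{y_Q}$, and put $t=\max\{\langle y_P,v\rangle,\langle y_Q,v\rangle\}$. If $\nu(\langle Y,v\rangle\ge t)\ge\beta$, then $h_P(v)=h_Q(v)$.*

*Proof.* Both laws give probability at least $\alpha$ to $\{\langle Y,v\rangle\ge t\}$. Both RU objectives are therefore nonincreasing on $(-\infty,t]$. They coincide on $[t,\infty)$, where neither atom contributes. □

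The next lemma converts a CVaR bound into a quantile bound in all candidate directions at once. Its random series is modeled on the classical representation of 1-stable vectors (Ledoux & Talagrand, 1991, Chapter 5).

**Lemma A.2** (From CVaR to Quantiles). *Let $\mathcal Y$ be an origin-symmetric convex body, $E$ a subspace, and $\mu$ a law on $\mathcal Y\cap E$. Put $m_v=\mathrm{CVaR}_\alpha^\mu|\langle Y,v\rangle|$. There is a symmetric law $\nu$ on $\mathcal Y\cap E$ with*
$$\nu\big(\langle Y,v\rangle\ge m_v/(220\kappa)\big)\ge\beta\qquad\text{for all }v\in\mathcal S.$$

*Proof.* Draw $Y_1,\dots,Y_n$ independently from $\mu$, and set $W=\sum_{j\le n}\sigma_jY_j/j$. Let $\nu$ be the law of $W\mathbf 1\{\|W\|\le20\kappa\}/(20\kappa)$. It is symmetric, which settles the case $m_v=0$.

Otherwise, put $t=m_v/11$ and $U=|\langle Y_1,v\rangle|$. The RU formula at $\eta=t$ gives $\mathbb E(U-t)_+\ge10\alpha t$. Since $U$ is bounded and $\mathcal S$ is finite, one sufficiently large $n$ gives, for all such $v$,
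$$\sum_{j\le n}\mathbb P(U\ge jt)=\mathbb E\lfloor U/t\rfloor\ge\mathbb E(U-t)_+/t\ge10\alpha.$$
By independence, some $j$ has $|\langle Y_j,v\rangle|/j\ge t$ with probability at least $1-e^{-10\alpha}\ge6\alpha$.

Condition on such $Y_1,\dots,Y_n$. With probability at least $1/4$ over the signs, that term of $\langle W,v\rangle$ is positive and the other terms have a nonnegative sum. Also, $\|W\|>20\kappa$ has conditional probability at most $1/20$. The required probability is therefore at least $6\alpha(1/4-1/20)\ge\beta$. □

*Proof of Theorem 3.1.* Suppose $h_P=h_Q$ on $\mathcal S$, and let $\mu=(P+Q)/2$. For $v\in\mathcal S$ and $t\ge0$, we have $h_P(tv)=h_Q(tv)$. With $U=|\langle Y,z-tv\rangle|$, subadditivity and concavity give
$$|h_P(z)-h_Q(z)|\le\mathrm{CVaR}^P_\alpha U+\mathrm{CVaR}^Q_\alpha U\le2\,\mathrm{CVaR}^\mu_\alpha U.$$
Taking the infimum over $v,t$ proves the upper bound.

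For the lower bound, we may assume $z\ne0$. Fix $\mu$, and let $\tau$ be the corresponding infimum in the definition of $T$. Choose $y_0\in\mathcal Y$ attaining $s=\max_{\mathcal Y}\langle y,z\rangle>0$. Taking $t=0$ shows that $\tau\le s$. For $Y\sim\mu$, put
$$Y'=\tfrac12\big(Y-s^{-1}\langle Y,z\rangle y_0\big)\in\mathcal Y\cap z^\perp.$$
If $v\in\mathcal S$ has $a:=\langle y_0,v\rangle>0$, then
$$\langle Y',v\rangle=\frac a{2s}\Big\langle Y,\frac sa v-z\Big\rangle,\qquad\text{so}\qquad \mathrm{CVaR}_\alpha|\langle Y',v\rangle|\ge\frac{a\tau}{2s}.$$
Apply Lemma A.2 to the law of $Y'$ to obtain $\nu$. Form $P,Q$ as in Lemma A.1, with $y_P=0$ and $y_Q=\tau y_0/(440\kappa s)\in\mathcal Y$.

The hypothesis of Lemma A.1 holds by Lemma A.2 when $a>0$, and by symmetry of $\nu$ when $a\le0$. Thus $h_P=h_Q$ on $\mathcal S$. Since $\nu$ is supported on $z^\perp$, we have $h_P(z)=0$ and $h_Q(z)=\tau/(440\kappa)$. Now take the supremum over $\mu$.

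It remains to bound $\kappa$. Taking $n=1$ gives $\kappa\ge1$. The first $d$ terms of the series contribute at most $1+\log d$. John's theorem provides a Euclidean norm with $|y|\le\|y\|\le\sqrt d\,|y|$, so the remaining terms contribute at most $\sqrt d\,(\sum_{j>d}j^{-2})^{1/2}\le1$. For an ellipsoid, the second moment gives $\kappa^2\le\sum_jj^{-2}$. □

**Proposition A.3** (The Logarithm Is Nearly Necessary). *Let $\mathcal Y$ be the unit $\ell_1$ ball and $\mathcal Z=[-1,1]^d$, with $d$ large. There are $\mathcal S,z$ with $T(\mathcal S;z)\ge1/2$ and $\Gamma(\mathcal S;z)\le C\log\log d/(\alpha\log d)$.*

*Proof.* Index coordinates by $0,\dots,n=d-1$. Put $z=e_0$ and, for $i\in[n]$,
$$w_i=\frac n{\log n}\sum_{j\in[n]\setminus\{i\}}\frac{e_j}{i-j}.$$
Use the candidates $z+w_i$ and $z+2w_i$. Rescaling them into $\mathcal Z$ changes neither $T$ nor $\Gamma$. Let $\mu$ put mass $1/2$ on $e_0$ and $1/(2n)$ on each other $e_j$. Since $\sum_{j\ne i}|i-j|^{-1}\ge\log n$, every candidate has $\mathbb E_\mu|\langle Y,z-tv\rangle|\ge(|1-t|+t)/2\ge1/2$.

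Now fix any $P$ and $i$. Write $A=\langle Y,z\rangle$ and $W_i=\langle Y,w_i\rangle$, and let $B$ be $A+2W_i$ clipped to $[-1,1]$. Then $|A-B|\le2\min\{|W_i|,1\}$. A dual maximizer $\xi$ for $A+2W_i$ is also one for its nondecreasing function $B$. Hence
$$h_P(z)\ \ge\ 2h_P(z+w_i)-h_P(z+2w_i)\ \ge\ \mathbb E\,\xi A\ \ge\ h_P(z)-\tfrac4\alpha\mathbb E\min\{|W_i|,1\},$$
where the first inequality is subadditivity. The weak-type inequality for the discrete Hilbert transform (Hunt et al., 1973) states that
$$\#\Big\{i:\Big|\sum_{j\ne i}\frac{y_j}{i-j}\Big|>u\Big\}\le C\|y\|_1/u.$$
Integrating it gives $n^{-1}\sum_i\min\{|W_i|,1\}\le C\log\log n/\log n$ for every outcome. Averaging over $i$ thus determines $h_P(z)$ from the candidates to the stated accuracy. □

*Proof of Theorem 3.2.* Index assets by $0,\dots,d-1$, and put $K=\lceil2L/\epsilon^2\rceil$. Let $X$ be a uniform $K$-subset of $[d-1]$. Under $\nu_x$, let $Y_0=2\epsilon$, let $Y_i$ be independent uniform signs for $i\in x$, and let all other coordinates equal $1$. Form $P_x,Q_x$ as in Lemma A.1, with
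$$y_P=(2\epsilon,0,\dots,0),\qquad y_Q=(2\epsilon,3\epsilon,\dots,3\epsilon).$$
Since $h_{Q_x}(z)\ge\langle y_Q,z\rangle$, the unique optimum under $Q_x$ is $e_0$, whose CVaR is $2\epsilon$ under both laws. By Eq. (A.1), the uniform portfolio $z_x$ on $x$ has $h_{P_x}(z_x)\le\epsilon$. Thus $Q_x$ has regret at least $\epsilon$, and
$$h_{Q_x}(z_x)-h_{P_x}(z_x)\ge2\epsilon.\tag{A.2}$$

We bound the probability that a candidate $v$ distinguishes the two laws. The candidate $e_0$ never does. By translation equivariance and homogeneity, we may otherwise assume $v_0=0$. Let $H=\{i:v_i\ge\epsilon/K\}$, so $|H|\le K/\epsilon$. Set
$$r=\lfloor\log_9(1/\beta)\rfloor,\qquad \ell=\lfloor(13\epsilon)^{-2}\rfloor,\qquad k=r\ell\ge cL/\epsilon^2.$$

Suppose $|H\cap x|\le k$, and split $H\cap x$ into at most $r$ groups of size at most $\ell$. For a group $G$, the symmetric sum $S_G=\sum_{i\in G}v_iY_i$ satisfies $\mathbb ES_G^4\le3(\mathbb ES_G^2)^2$ under $\nu_x$. By Paley–Zygmund, with probability at least $0.84^2/6>1/9$,
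$$S_G\ge0.4\Big(\sum_{i\in G}v_i^2\Big)^{1/2}\ge5\epsilon\sum_{i\in G}v_i.$$
This holds for all groups with probability at least $9^{-r}\ge\beta$. The coordinates in $x\setminus H$ have total weight at most $\epsilon$, and the assets outside $x$ cost $1\ge5\epsilon$. On this event, $\langle Y,v\rangle\ge5\epsilon(1-\epsilon)-\epsilon\ge3\epsilon$. Lemma A.1 then gives $h_{P_x}(v)=h_{Q_x}(v)$.

Finally, since $d\ge4K^4/\epsilon^2$,
$$\mathbb P(|H\cap X|>k)\le\Big(\frac{K^2}{\epsilon(d-1)}\Big)^{k+1}\le d^{-k/2}.$$
Let the model equal $Q_x$ where all candidates agree, and $P_x$ elsewhere. It minimizes TRCE, and a union bound over $\mathcal S$ completes the proof. □

### A.3 Candidate Complexity of TRCE

**Binary Decisions.** The upper bound is $2^d$. A Hamming ball of radius $\alpha d\le d/10$ has at most $2^{d/2}$ points. If $|\mathcal S|<2^{d/2}$, some $z$ therefore differs from every candidate in more than $\alpha d$ coordinates. Let $P$ be uniform on $\{-z_ie_i\}_{i\le d}$ and $Q$ uniform on $\{\pm e_i\}_{i\le d}$. Then $h_Q\equiv1$ and $h_P=1$ on $\mathcal S$, but $h_P(z)=-1$.

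**Portfolios.** Equation (A.2) and the union bound above give $N_{\rm TRCE}\ge d^{cL/\epsilon^2}$. For the upper bound we use Maurey's sampling argument (Pisier, 1981). Let $\mathcal S$ consist of all averages of $k$ vertices, with repetition. Let $V$ average $k$ vertices drawn independently with probabilities $z$. For any $\mu$, Hoeffding's lemma and Eq. (A.1) give $\mathrm{CVaR}_\alpha|\langle Y,z-V\rangle|\le2\sqrt{L/k}$ under the product law of $Y$ and $V$. By concavity, some fixed value of $V$ satisfies the same bound. Theorem 3.1 yields $N_{\rm TRCE}\le d^{\lceil16L/\epsilon^2\rceil}$.

**Euclidean Lower Bound.** If $|\mathcal S|<d$, the laws $\delta_0$ and $\delta_z$, for a unit $z\perp\mathcal S$, show that $\Gamma(\mathcal S)\ge1$. Thus $N_{\rm TRCE}\ge d$.

Next consider $N$ candidates, which we may take to be unit vectors. Put $\theta=\sqrt{2\log(2N)/d}$. If $\theta>1/4$, then $\log(2N)>d/32\ge L/\epsilon^2$. Otherwise, use the sub-Gaussian maximal inequality to choose $z\in\{\pm d^{-1/2}\}^d$ with $|\langle z,v\rangle|\le\theta$ for all candidates. Let $\mu$ be the equal mixture of $\delta_z$ and the uniform law on the sphere.

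If $t\le1/(2\theta)$, the atom gives tracking error at least $1/2$. If $t>1/(2\theta)$, then $|z-tv|\ge1/(4\theta)$. For a standard Gaussian vector $g$, the independent events $|g_1|\ge c\sqrt L$ and $\sum_{i\ge2}g_i^2\le2d$ have probabilities at least $4\alpha$ and $1/2$. So a uniform unit vector has a projection of magnitude at least $c\sqrt{L/d}$ on any fixed direction with probability at least $2\alpha$. Consequently,
$$T(\mathcal S;z)\ge\min\big\{1/2,\ c\sqrt{L/\log(2N)}\big\}.$$
Theorem 3.1, with $\kappa\le\pi/\sqrt6$, gives $\log N_{\rm TRCE}\ge cL/\epsilon^2$.

The upper bound uses a routine discretization.

**Lemma A.4** (Gaussian Sampling). *Let $\omega$ range over a set of pairs of vectors in the unit ball. Suppose $F(\cdot,g)$ has sup norm and Lipschitz constant at most $B(1+|g|)^2$, where $B\ge1$. For $\delta\in(0,1)$, there are $g_1,\dots,g_N$, with $N$ and all $|g_i|$ at most $(2dB/\delta)^C$, such that*
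$$\sup_\omega\Big|\frac1N\sum_iF(\omega,g_i)-\mathbb E_{g\sim\mathcal N(0,I)}F(\omega,g)\Big|\le\delta.$$

*Proof.* We have $\|F(\omega,\cdot)\|_{L^2}\le CBd$ and $\mathbb P(|g|>\rho)\le d/\rho^2$. By Cauchy–Schwarz, conditioning on $|g|\le\rho:=CBd^{3/2}/\delta$ changes each mean by at most $\delta/2$. After conditioning, the sup norm and Lipschitz constant are at most $B'=B(1+\rho)^2$. Hoeffding's inequality on a $\delta/(8B')$-net shows that $Cd(B'/\delta)^3$ samples suffice. □

**Euclidean Upper Bound.** We track a unit vector $z$ by a Gaussian vector correlated with it, as in one-way protocols for inner products (Canonne et al., 2017; see also Andoni et al., 2022). Put $s=4(1+2\sqrt L)/\epsilon$, $\chi(u)=(1-|u-s|)_+$, and
$$F(y,z,g)=\chi(\langle g,z\rangle)\Big[\big(|\langle y,z-g/s\rangle|-\epsilon/4\big)_+-\alpha\epsilon/4\Big].$$
Where $\chi>0$, we have $|\langle y,z-g/s\rangle|\le(1+|G|)/s$. Here $G=\langle y,g-\langle g,z\rangle z\rangle$ is a centered Gaussian of variance at most $1$, independent of $\langle g,z\rangle$. Since $\mathbb E(|G|-2\sqrt L)_+\le\alpha^2$,
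$$\mathbb EF\le-\tfrac{\alpha\epsilon}8\,\mathbb E\chi(\langle g,z\rangle)\le-e^{-CL/\epsilon^2}.$$
Lemma A.4 gives $N\le d^Ce^{CL/\epsilon^2}$ vectors with $\sum_iF(y,z,g_i)<0$ for all $y\in\mathcal Y$ and unit $z$. Integrate over any $\mu$. Some nonzero $g_i$ then satisfies
$$\mathbb E_\mu\big(|\langle Y,z-g_i/s\rangle|-\epsilon/4\big)_+<\alpha\epsilon/4.$$
By the RU formula, the candidates $g_i/|g_i|$ have $T\le\epsilon/2$, so $\Gamma\le\epsilon$. Homogeneity covers $|z|<1$. □

### A.4 Upper Bounds for Frozen Thresholds

**Lemma A.5** (From Moments to CVaR). *Let $\epsilon\in(0,1)$ and $k=\lceil L\rceil\lceil20/\epsilon\rceil$. Suppose $|(\mathbb E_P-\mathbb E_Q)p(\langle Y,z\rangle)|\le\Delta$ for every polynomial $p$ of degree at most $k$ with $\|p\|_\infty\le2$. Then $|h_P(z)-h_Q(z)|\le3\epsilon+\Delta/\alpha$.*

*Proof.* Put $r=\lceil L\rceil\ge3$, $n=\lceil20/\epsilon\rceil$, and $u=\epsilon/2$. Let $\Theta\in[-\pi,\pi]$ have density proportional to the Jackson kernel
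$$\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^{2r}.$$
This kernel is at least $(2/\pi)^{2r}$ for $|\theta|\le\pi/n$, and at most $(\pi/(n|\theta|))^{2r}$ throughout. Since $10\le nu\le11$,
$$\mathbb E(|\Theta|-u)_+\le\frac{nu^2}{\pi(2r-2)}\Big(\frac{\pi^2}{2nu}\Big)^{2r}\le u\,4^{-r}\le\alpha\epsilon.$$
Let $\eta\in[-1,1]$ minimize Eq. (1) for $P$. The function $\phi\mapsto\mathbb E(\cos(\phi+\Theta)-\eta-u)_+$ is an even trigonometric polynomial of degree at most $k$. It therefore equals $p(\cos\phi)$, with $\deg p\le k$ and $\|p\|_\infty\le2$. Cosine is 1-Lipschitz, so
$$(t-\eta-\epsilon)_+-\alpha\epsilon\le p(t)\le(t-\eta)_++\alpha\epsilon\qquad(|t|\le1).$$
Evaluating the RU objective of $Q$ at $\eta+\epsilon$ gives $h_Q(z)\le h_P(z)+3\epsilon+\Delta/\alpha$. Exchange $P$ and $Q$ to finish. □

*Proof of Theorem 4.1.* Take $k$ from Lemma A.5. Polynomials of degree at most $k$, restricted to $\mathcal Z$, form a space of dimension $D\le(d+1)^k$. Choose $v_1,\dots,v_D\in\mathcal Z$ maximizing the absolute determinant of the evaluation matrix of a basis. This is the barycentric spanner construction (Awerbuch & Kleinberg, 2008). Cramer's rule gives coefficients $|\lambda_i(z)|\le1$ with
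$$p(\langle y,z\rangle)=\sum_{i=1}^D\lambda_i(z)\,p(\langle y,v_i\rangle)\qquad(\deg p\le k).\tag{A.3}$$
Let $\mathcal A$ pair every $v_i$ with each threshold $\eta_j=-1+2j/J$, $0\le j\le J$, where $J=\lceil k^2\sqrt{2D/(\alpha\epsilon)}\rceil$. Put $N=|\mathcal A|$.

If $\|p\|_\infty\le2$, Markov's inequality gives $\|p''\|_\infty\le2k^4$. The piecewise linear interpolant of $p$ on this grid has error at most $k^4/J^2$. It has the form $p(-1)+\sum_jb_j(t-\eta_j)_+$, with $\sum_j|b_j|\le\|p'\|_\infty+2\|p''\|_\infty\le6k^4$. Fix an input, and write $w_a=\mathbb E_Pr_a$ and $w'_a=\mathbb E_Qr_a$. Equation (A.3) and Lemma A.5 give
$$\sup_{\mathcal Z}|h_P-h_Q|\le4\epsilon+6k^4D\max_a|w_a-w'_a|.\tag{A.4}$$

Let $W=\sum_aw_a\in[N,3N/\alpha]$. The conditional excess loss is $\mathcal E=(W/N)\,\mathrm{KL}(\pi_P\|\pi_Q)$. By Pinsker's inequality, $\delta_a:=\pi_P(a)-\pi_Q(a)$ satisfies $|\delta_a|\le\sqrt{\mathcal E}$. A probe $a_0$ with threshold $1$ has $w_{a_0}=w'_{a_0}=3$, so
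$$|w_a-w'_a|=W\Big|\delta_a-\frac{w'_a}3\delta_{a_0}\Big|\le\frac{6N}{\alpha^2}\sqrt{\mathcal E}.$$
Substitute into Eq. (A.4), average over inputs, and apply Jensen's inequality. Since $1/(\alpha\epsilon)\le e^k$, both $N$ and $36k^4DN/\alpha^2$ are at most $(2d)^{Ck}$. Replace $\epsilon$ by $\epsilon/4$. The regret bound follows as in Proposition 2.1. □

Equation (A.4) also proves the binary and portfolio upper bounds for $N_{\rm frozen}$.

**Euclidean Upper Bound.** Let $p(t)=\sum_{j\le k}p_jt^j$ with $\|p\|_\infty\le2$. Bernstein–Walsh on the unit circle and Cauchy's estimate give $\sum_j|p_j|\le C^k$. Using the probabilists' Hermite polynomials, define
$$G(u,w)=\sum_{j\le k}p_j\,\mathrm{He}_j(u)\,w^j/j!.$$
For $|z|=1$ and $|y|\le1$, Gaussian integration by parts gives
$$\mathbb E\,G(\langle g,z\rangle,\langle g,y\rangle)=p(\langle y,z\rangle).$$
The Hermite generating function yields $|\mathrm{He}_j(u)|\,|\omega|^j/j!\le e^{|u\omega|+\omega^2/2}$. Taking $\omega=w/16$ shows that $|G(u,w)|\le C^ke^{(u^2+w^2)/16}$. This envelope has $L^2$ norm at most $C^k$ at the two Gaussian arguments above.

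Let $\bar G$ be $G$ with both arguments clipped to $[-R,R]$. By Cauchy–Schwarz, clipping changes the mean by at most $C^ke^{-R^2/4}$, which is at most $\alpha\epsilon/6$ for a suitable $R=O(\sqrt k)$. The envelope and Markov's inequality bound the sup norm and Lipschitz constant of $\bar G$ by $C^k$.

The polynomials used in Lemma A.5 form a family indexed by $\eta\in[-1,1]$, which is 1-Lipschitz in sup norm. Since $\bar G$ is linear in $p$, it is $C^k$-Lipschitz in $\eta$. Apply Lemma A.4, adding the coordinate $\eta$ to its net. This gives one set of vectors $g_i$, with number and norms at most $d^CC^k$, such that
$$\Big|p(\langle y,z\rangle)-\frac1N\sum_i\bar G(\langle g_i,z\rangle,\langle g_i,y\rangle)\Big|\le\alpha\epsilon/3$$
for all $y\in\mathcal Y$, all unit $z$, and all $p$ in that family.

Each summand is a $d^CC^k$-Lipschitz function of $\langle y,g_i/|g_i|\rangle$. Linear interpolation on a uniform grid of $d^CC^k$ thresholds approximates it within $\alpha\epsilon/6$. Matching these probes therefore gives $\Delta\le\alpha\epsilon$ for every polynomial used in the proof of Lemma A.5, and hence CVaR error at most $4\epsilon$. Rescaling $\epsilon$ gives $\log N_{\rm frozen}\le C(L/\epsilon+\log d)$. □

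### A.5 Lower Bounds for Arbitrary Expectations

**Lemma A.6** (Dual Form of Transfer). *Let $\mathcal V$ be a linear space of functions on a finite set, containing the constants. Let $F$ take values in $[-1,1]$ and attain both endpoints. Suppose any two laws with equal expectations on $\mathcal V$ give $F$ CVaR values within $\epsilon$ of each other. Then some $g\in\mathcal V$ satisfies*
$$(F-\epsilon)_+\le g\le F_++2\alpha\epsilon.$$

*Proof.* For each such pair of laws, bounding the CVaR under $P$ by its RU objective at $0$ gives
$$\min_{|\eta|\le1}\big\{\eta+\alpha^{-1}\mathbb E_Q(F-\eta)_+-\alpha^{-1}\mathbb E_PF_+\big\}\le\epsilon.$$
The pairs form a compact convex set, and the expression is convex in $\eta$ and affine in $(P,Q)$. The minimax theorem gives a single $\eta$ with
$$\mathbb E_Q(F-\eta)_+-\mathbb E_PF_+\le\alpha(\epsilon-\eta)$$
for all pairs. Taking $P=Q$ concentrated where $F=-1$ gives $\eta\le\epsilon$. Taking them concentrated where $F=1$ gives $\epsilon-\eta\le\epsilon/(1-\alpha)\le2\epsilon$. By linear programming duality, some $g\in\mathcal V$ has
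$$\max\big((F-\eta)_+-g\big)+\max(g-F_+)\le2\alpha\epsilon.$$
Add a constant to $g$ to make the first maximum zero. □

**Lemma A.7** (Degree Bound). *Let $\epsilon\le1/4$. If a real polynomial $q$ of degree at most $k\ge1$ satisfies*
$$(t-\epsilon)_+-\alpha\epsilon\le q(t)\le(t+\epsilon)_++4\alpha\epsilon\qquad(|t|\le1),\tag{A.5}$$
*then $k\ge cL/\epsilon$.*

*Proof.* We have $|q(t)-t_+|\le2\epsilon$, so Bernstein's theorem gives $k\ge c/\epsilon$. This suffices when $L\le13$.

For larger $L$, consider $q(\zeta)/\big((\zeta+i\epsilon)\Phi(\zeta)^k\big)$ in the upper half-plane. Its modulus is at most $3$ on $[-1,1]$. By Bernstein–Walsh, its modulus is at most $2$ on the rest of the real line, and it vanishes at infinity. The maximum principle and conjugation symmetry give
$$|q(\zeta)|\le3(|\zeta|+\epsilon)|\Phi(\zeta)|^k\le3(|\zeta|+\epsilon)e^{2k|\zeta|}.$$
Define $R(w)=q\big(\epsilon(-2+(w+w^{-1})/2)\big)$. Equation (A.5) gives $|R|\le4\alpha\epsilon$ on $|w|=1$ and $R(10)\ge\epsilon$. The growth bound gives $|R|\le162\epsilon e^{106k\epsilon}$ on $|w|=100$. Hadamard's three-circles theorem now yields $1\le648\,\alpha\,e^{106k\epsilon}$. For $L>13$, this implies $k\ge L/(212\epsilon)$. □

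*Proof of the lower bounds on $N_{\rm lin}$.* We use the pattern matrices of Sherstov (2011), and include the spectral calculation because our entries obey one-sided bounds.

Put $K=\lceil2L/\epsilon^2\rceil$. For an integer $b\ge2$, take $\xi\in\{\pm1\}^{K\times b}$ and $\omega=(j,s)\in[b]^K\times\{\pm1\}^K$. Set $u_i=s_i\xi_{i,j_i}$ and $\bar u=K^{-1}\sum_iu_i$. After padding unused coordinates, each problem contains the matrix $\bar u(\xi,\omega)$:

- *Binary.* Take $b=\lfloor d/K\rfloor$, $z=\xi$, and $y=K^{-1}\sum_is_ie_{i,j_i}$.
- *Portfolio.* Take $b=\lfloor d/(2K)\rfloor$ and $y=(\xi,-\xi)$. For each $i$, let $z$ put weight $1/K$ on coordinate $(i,j_i)$ of the copy with sign $s_i$.
- *Euclidean.* Take $b=2$, $y=\xi/\sqrt{2K}$, and $z=K^{-1/2}\sum_is_ie_{i,j_i}$. Here $\langle y,z\rangle=\bar u/\sqrt2$, so we run the argument with $\sqrt2\epsilon$ in place of $\epsilon$.

Suppose $N$ expectations suffice. Applying Lemma A.6 to each decision gives a matrix $G(\xi,\omega)$ of rank at most $N+1$ with
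$$(\bar u-\epsilon)_+\le G\le\bar u_++2\alpha\epsilon.$$
View $G$ as an integral operator for the uniform probability measures. Its entries lie in $[0,2]$, so its trace norm is at most $2\sqrt{N+1}$.

Let $g(u)=\mathbb E[G\mid u]$. For $I\subset[K]$ and $\iota\in[b]^I$, define
$$\phi_{I,\iota}(\xi)=\prod_{i\in I}\xi_{i,\iota_i},\qquad \psi_{I,\iota}(\omega)=b^{|I|/2}\,\mathbf 1\{j_I=\iota\}\prod_{i\in I}s_i.$$
Both families are orthonormal, and $\prod_{i\in I}u_i=b^{-|I|/2}\sum_\iota\phi_{I,\iota}\psi_{I,\iota}$. The Fourier coefficients of $g$ therefore satisfy
$$\sum_{|I|>k}|\hat g(I)|\le b^{-k/2}\sum_{I,\iota}|\langle\phi_{I,\iota},G\psi_{I,\iota}\rangle|\le2b^{-k/2}\sqrt{N+1}.$$
Let $k$ be the least integer making the right side at most $\alpha\epsilon$. Truncate $g$ to degree $k$, and average over independent signs $u_i$ of mean $t$. The result is a polynomial $q(t)$ of degree at most $k$ with
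$$\mathbb E(\bar u-\epsilon)_+-\alpha\epsilon\le q(t)\le\mathbb E\bar u_++3\alpha\epsilon.$$
Jensen's inequality gives $\mathbb E(\bar u-\epsilon)_+\ge(t-\epsilon)_+$. Hoeffding's inequality gives
$$\mathbb E\bar u_+\le(t+\epsilon)_++\int_\epsilon^\infty e^{-K\rho^2/2}\,d\rho\le(t+\epsilon)_++\alpha\epsilon.$$
Thus Eq. (A.5) holds, and $k\ge cL/\epsilon$. For small enough $\epsilon_0$, minimality of $k$ implies
$$\log(N+1)\ge(k-1)\log b-2\log\frac2{\alpha\epsilon}\ge c\,\frac L\epsilon\log b.$$
In the binary and portfolio cases $b\ge\sqrt d$, which proves their bounds. In the Euclidean case we obtain the term $L/\epsilon$.

For the remaining Euclidean term, choose $e^{cd}$ unit vectors with pairwise inner products at most $1/2$. Apply Lemma A.6 with these vectors as decisions, and with them and their negatives as outcomes. The resulting functions satisfy $g_z(z)\ge1-\epsilon$ and $g_{z'}(z)\le1/2+2\alpha\epsilon$ for $z'\ne z$. They are therefore $1/4$-separated in sup norm and bounded by $2$, in a space of dimension at most $N+1$. A volume comparison gives $e^{cd}\le17^{N+1}$, so $\log N\ge c\log d$.

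Together with Sections A.3 and A.4, this proves Theorem 5.1. □
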